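# Equilibrium Existence Is Undecidable in the Locational Marginal Pricing Mechanism When the Number of Bid Segments Is Unrestricted

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang and Jain showed that locational marginal pricing (LMP) may have no pure Nash equilibrium, and gave two sufficient conditions for an efficient one. They simplified the piecewise linear bids used in practice to two segments. We study the same game, with the same lexicographic rule for tied prices, when a bid may have any finite number of segments. We prove that no algorithm decides whether a pure equilibrium, or an efficient one, exists. This holds for DC networks with a bounded number of nodes, linear costs and no pivotal generator. No computable function of the market data bounds the number of segments that an equilibrium needs. For every $K$, we also give a market with nine generators that has an efficient equilibrium but has no equilibrium in $K$-segment bids. If one cost may be quadratic, existence of an efficient equilibrium is undecidable under every rule for tied prices.

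## I. Introduction

In a wholesale electricity market, each generator submits a cost curve. The system operator selects the cheapest dispatch that the network can carry and pays each generator the shadow price at its node. This is the locational marginal pricing (LMP) mechanism. The curves are chosen strategically, so a first question about any such market is whether it has an equilibrium.

Tang and Jain [1] showed that it need not. They also proved that, when no generator is pivotal, an efficient equilibrium exists if the optimal dispatch is uncongested or if every node has at least two generators. Neither condition is necessary. Their analysis replaces the multi-segment bids of real markets by two-segment bids, since the dispatch depends only on the slopes at the dispatched quantity.

We ask how far this analysis can be taken. Can the two conditions be completed to a test that is both necessary and sufficient? And how many segments must be kept so that existence is not lost? The second question matters because the unused part of a bid determines what a rival gains by deviating, as Klemperer and Meyer [2] observed. We show that a meshed network can force these unused parts to carry out integer arithmetic.

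Later work has found further sufficient conditions. Cherukuri and Cortés [3] allow nodes without generators in a price-bidding model, and Dahlin and Jain [4] treat two-stage markets. Lin and Bitar [5] obtain existence with scalar bids when the operator moves simultaneously with the generators. Other examples of non-existence appear in [6], [7]. It is known that the bid parametrization affects equilibria [8], and that step bids can destroy pure equilibria under uncertain demand [9], [10]. Demand is known in our model.

The closest hardness result that we know of is due to Carvalho et al. [11]. They prove $\Sigma_2^p$-hardness for games among Stackelberg leaders with separate followers, a problem that remains decidable. Undecidability is known for games with integer strategies [12] and for equilibria with payoff constraints in stochastic games [13]. The LMP game has neither integer strategies nor dynamics. It is played once and cleared by a linear program.

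We prove four results about pure equilibria. The first three use the price rule of [1] and markets with linear costs and no pivotal generator.

1. Every system of functional inequalities of a certain form is the equilibrium condition of a market (Theorem 1).
2. For every $K$, some market with nine generators has an efficient equilibrium but none in $K$-segment bids (Example 1).
3. With piecewise linear bids and no limit on the number of segments, existence is undecidable, even for networks of bounded size (Theorem 2). With a fixed limit it is decidable.
4. For the same bids, if one cost may be quadratic, existence of an efficient equilibrium is undecidable under every price rule (Theorem 3).

## II. Economic Dispatch and the LMP Mechanism

### A. The Economic Dispatch Problem

We use the DC model of [1] with rational data. A connected network has admittances $Y_{ij}=Y_{ji}\ge0$, line capacities $C_{ij}=C_{ji}>0$ and inelastic demands $D_i\ge0$. Generator $n\in\{1,\dots,N\}$ is alone at node $n$, and $x_i=0$ at all other nodes. The network constraints are

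$$x_i-D_i=\sum_jY_{ij}(\theta_i-\theta_j),\qquad Y_{ij}(\theta_i-\theta_j)\le C_{ij}.\tag{1}$$

Let $Q$ be the set of $x\in\mathbb R^N$ that satisfy (1) for some angles $\theta$. The feasible dispatches form the polytope $P=Q\cap\mathbb R^N_+$. We consider only networks in which some strictly positive dispatch leaves every line below its capacity.

A *market* is such a network together with cost functions. Except in Theorem 3, the costs are linear: $c_n(x_n)=a_nx_n$ with $a_n\ge0$. A dispatch is *efficient* if it minimizes total cost over $P$. The markets we construct satisfy the following assumption from [1].

**Assumption 1 (No Pivotal Generator).** For every $n$, some $x\in P$ has $x_n=0$.

### B. The LMP Mechanism

A *bid* is a convex nondecreasing function $b_n:\mathbb R_+\to\mathbb R_+$ with $b_n(0)=0$. The operator minimizes $\sum_nb_n(x_n)$ over $P$, and the LMPs are the multipliers of the equations in (1). The problem stays feasible under small changes of the demands, so the set of multiplier vectors is nonempty and compact. As in [1], the lexicographically smallest one is chosen. We use only the fact that it minimizes $\pi_1$.

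Write $\pi=(\pi_1,\dots,\pi_N)$ for the prices at the generators. Dualizing their $N$ balance equations shows that an optimal dispatch $x$ and its multipliers satisfy:

- **(P1)** $x$ minimizes $\pi\cdot y$ over $y\in P$.
- **(P2)** $x_n$ maximizes $\pi_ns-b_n(s)$ over $s\ge0$, for every $n$.

With $Q$ in place of $P$, these conditions are necessary and sufficient. They therefore characterize optimal dispatches and multipliers whenever $Q=P$. The next lemma, built from Wheatstone bridges, lets us prescribe this set.

**Lemma 1.** *Let $P_0\subseteq\{x\in\mathbb R_+^N:\sum_n x_n=D\}$ be a rational polytope of dimension $N-1\ge1$ with $M$ facets. One can compute a network with $N+1+2M$ nodes for which $Q=P=P_0$.*

*Proof.* Place the demand $D$ at node $N+1$, so that the injections at nodes $1,\dots,N+1$ are $z=(x,-D)$. Write the facet inequalities as $h_k(x)\ge0$, scaled so that $h_k<2$ on $P_0$. On the hyperplane $\sum_n x_n=D$, the conditions $|h_k(x)-1|\le1$ then define $P_0$.

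Each $h_k-1$ is a linear function of $z$, and the entries of $z$ sum to zero. So for rational $\varepsilon>0$ there is a matrix $A$ with zero row sums and $(Az)_k=\varepsilon(h_k(x)-1)$. Take $\varepsilon$ so small that all entries of $A$ and of $\Gamma=AA^{\top}/(2M)$ lie in $(-1,1)$.

Add nodes $k^+,k^-$ for $k=1,\dots,M$, without demand. For $i\le N+1$, set

$$Y_{i,k^\pm}=1\pm A_{ki},\qquad Y_{k^+,l^-}=1+\Gamma_{kl},\qquad Y_{k^+,l^+}=Y_{k^-,l^-}=1-\Gamma_{kl}\quad(k\ne l\text{ in the last case}).$$

Consider the angles

$$\theta_{k^\pm}=\pm\psi_k,\qquad \theta_i=\frac{(z+2A^\top\psi)_i}{2M},\qquad\text{where }\psi=\frac{Az}{2M(N+1+2M)}.$$

The net flow out of node $i$ is $2M\theta_i-2(A^\top\psi)_i=z_i$. Since $\sum_{i\le N+1}\theta_i=0$, the net flow out of $k^\pm$ is

$$\pm\Big[(N+1+2M)\psi_k+2(\Gamma\psi)_k-\sum_iA_{ki}\theta_i\Big]=0.$$

These angles thus solve the balance equations, whose solution is unique up to a constant.

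The flow from $k^+$ to $k^-$ is $2(1+\Gamma_{kk})\psi_k$, a positive multiple of $h_k(x)-1$. Choose the capacity of this line so that its limit reads $|h_k(x)-1|\le1$. Give every other line a capacity above its largest absolute flow on $P_0$. Then $Q=P_0$. A relative interior point of $P_0$ is strictly positive and leaves all lines below capacity. ∎

## III. Game-Theoretic Analysis

### A. The Economic Dispatch Game

Generator $n$ earns $u_n=\pi_nx_n-c_n(x_n)$. Following [1], a *Nash equilibrium* (NE) is a bid profile $b$ with an associated outcome $(x,\pi)$ from which no generator gains by changing its bid. It is efficient if $x$ is.

Fix $b$. Call $y\in P$ a *response to* $(n,\beta)$ if it minimizes

$$\Phi(y)=\beta y_n+\sum_{m\ne n}b_m(y_m)$$

over $P$. Responses are monotone: if $\beta'<\beta$ and $y',y$ are responses to $(n,\beta')$ and $(n,\beta)$, then $y'_n\ge y_n$. This follows by adding the two optimality inequalities.

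Suppose that $(x,\pi)$ satisfies (P1), and (P2) for all $m\ne n$. Put $\rho_m(s)=b_m(s)-b_m(x_m)-\pi_m(s-x_m)\ge0$. Then

$$\Phi(y)-\Phi(x)=(\beta-\pi_n)(y_n-x_n)+\pi\cdot(y-x)+\sum_{m\ne n}\rho_m(y_m).\tag{2}$$

Hence $x$ is a response to $(n,\pi_n)$. Another point $y\in P$ is such a response exactly when $\pi\cdot y=\pi\cdot x$ and $\rho_m(y_m)=0$ for all $m\ne n$.

### B. Bid Format

Unless stated otherwise, bids are piecewise linear with finitely many segments. The *$K$-segment game* allows at most $K$ of them, and [1] studies $K=2$. The next lemma holds for all convex bids and shows that only linear deviations matter.

**Lemma 2.** *A generator $n$ with linear cost has no profitable deviation if and only if*

$$(\beta-a_n)y_n\le u_n\quad\text{for every }\beta>a_n\text{ and every response }y\text{ to }(n,\beta).\tag{3}$$

*This is so however ties in dispatch and prices are broken after a deviation.*

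*Proof.* Suppose (3) fails at $(\beta,y)$. Let $n$ bid linearly with a slope $\beta'\in(a_n,\beta)$ close to $\beta$. Every resulting dispatch has $\tilde x_n\ge y_n$, and its price is $\beta'$ if $\tilde x_n>0$. The payoff is at least $(\beta'-a_n)y_n>u_n$.

Suppose (3) holds, so that $u_n\ge0$. If a deviation leads to $(\tilde x,\tilde\pi)$, then $\tilde x$ is a response to $(n,\tilde\pi_n)$. The new payoff is at most $u_n$ if $\tilde\pi_n>a_n$, and at most $0$ otherwise. ∎

In an NE, therefore, $x_n>0$ implies $\pi_n\ge a_n$. Also, the equilibria of the $K$-segment game are exactly those equilibria of the unrestricted game whose bids have at most $K$ segments.

## IV. Strategic Behavior as a System of Inequalities

### A. Test Systems

A *test system* $\mathcal S$ has real variables $v_1,\dots,v_r$, with $\nu:=v_r$, and finitely many unknown functions called *curves*. A *form* is a homogeneous linear function of $v$ with rational coefficients. The system consists of finitely many *constraints* $\ell(v)\ge0$, where $\ell$ is a form, and finitely many *tests*.

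A test has a form $\mu$, its *margin*, and a nonempty sum $F(p)=\sum_ff(p-d_f)$ over distinct curves, whose *delays* $d_f$ are forms. It is either a lower or an upper test:

$$\mathrm{Lo}(\mu,F):\quad(\mu+p)F(p)\ge p\quad\text{for all }p\ge0,$$

$$\mathrm{Up}(\mu,F):\quad(\mu-p)F(p)\le p\quad\text{for all }p\ge0.$$

The constraints always include $0\le v_i\le\nu$ and the nonnegativity of all margins and delays.

A *solution* satisfies all constraints and tests and has $\nu>0$. Its curves must be nondecreasing right-continuous functions $f:\mathbb R\to[0,1]$ that equal $0$ for $p<0$ and $1$ for large $p$. It is a *step solution* if every curve takes finitely many values. For $\lambda>0$, replacing $v$ by $\lambda v$ and each $f(p)$ by $f(p/\lambda)$ preserves solutions.

### B. The Market of a Test System

Put $c=r$ and $H=(r+1)c+1$. The market $\mathcal M(\mathcal S)$ has the following generators, where $L$ is fixed below.

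| Generator | Unit cost $a_n$ | Base output $x^*_n$ |
|---|---|---|
| $1$ | $c$ | $0$ |
| $2$ and $3$ | $c$ | $L$ |
| $4$ | $c+1$ | $1$ |
| *registers* $V_0,\dots,V_r$ | $H$ | $0$ |
| a generator $f$ for each curve | $H$ | $0$ |
| a *tester* $j$ for each lower test | $c$ | $2$ |
| a *tester* $j$ for each upper test | $c$ | $1$ |

The register prices will encode the variables, and the bids of the curve generators will encode the curves. A lower tester will gain by withholding if its test fails, and an upper tester by expanding.

Let $\mathbf e_n$ be the unit vectors, and let $\bar{\mathbf e}=\frac1{r+1}\sum_{i=0}^r\mathbf e_{V_i}$. A *route* is given by a vector $\xi$ and a form $\ell=\sum_{i\ge1}\ell_iv_i$. With $\ell_0=0$, its direction is

$$\Delta=\xi+\sum_{i=0}^r(\ell_i+R)\,\mathbf e_{V_i}-\chi\,\mathbf e_3 .$$

Here $\chi$ makes the entries sum to zero, and the integer $R$ is so large that $\chi\ge0$ and all $\ell_i+R\ge1$. The routes are as follows.

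| One route for | $\xi$ | $\ell$ |
|---|---|---|
| each constraint $\ell\ge0$ | $0$ | $\ell$ |
| each curve $f$ | $\mathbf e_f$ | $0$ |
| generator 4 | $-\mathbf e_2-\mathbf e_4$ | $\nu$ |
| each lower tester $j$ (its *backup*) | $-\mathbf e_j$ | $\mu/2$ |
| each term of its test | $\mathbf e_f-\mathbf e_j$ | $\mu+d_f$ |
| each upper tester $j$ (its *backup*) | $-\mathbf e_j$ | $\mu$ |
| each term of its test | $\mathbf e_f+\mathbf e_j$ | $d_f-\mu$ |

Index the routes by $k$, and put $W=\sum_k\|\Delta^k\|_\infty$ and $L=2+(r+1)W$. Let $P$ be the set of nonnegative vectors of the form

$$x^*+\gamma(\mathbf e_1-\mathbf e_2)+\sigma(\bar{\mathbf e}-\mathbf e_2)+\tau(\bar{\mathbf e}-\mathbf e_3)+\sum_kt_k\Delta^k,\tag{4}$$

with $\gamma,t_k\in[0,1]$ and $0\le\sigma\le\tau\le L$. We call $t_k$ the *level* of route $k$. We record three properties.

*The set $P$ comes from a network.* All small admissible parameters give nonnegative vectors. Modulo $\bar{\mathbf e}-\mathbf e_3$, the route of the constraint $v_i\ge0$ has direction $\mathbf e_{V_i}-\mathbf e_3$. The remaining directions then give $\mathbf e_n-\mathbf e_3$ for every other $n$. So $\dim P=N-1$, and Lemma 1 supplies a network with $Q=P$.

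*Assumption 1 holds.* Generator 1, the registers and the curve generators are idle at $x^*$. Generators 2 and 3 are idle when $\sigma=\tau=L$ and all other parameters vanish. Generator 4 and each upper tester are made idle by one route at level 1, and each lower tester by two.

*The efficient dispatches form the segment $X^*=\{x^*+\gamma(\mathbf e_1-\mathbf e_2):0\le\gamma\le1\}$.* These are exactly the points of $P$ with $x_{V_0}=0$. Every $x\in P$ has $1-x_4\le x_{V_0}$, so it costs at least $(H-c-1)x_{V_0}\ge x_{V_0}$ more than $x^*$.

### C. The Equilibria

The first lemma adapts the undercutting argument of [1, Example 1]. It is the only step that uses the lexicographic rule.

**Lemma 3.** *Every NE of $\mathcal M(\mathcal S)$ has $\pi_2=c$.*

*Proof.* Define $\hat P$ like $P$, but with $\gamma$ free and no sign restriction on the first two coordinates. Then $P=\hat P\cap\{0\le x_1\le1,\ x_2\ge0\}$. By (P1) and linear programming duality,

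$$\pi=\pi'+\zeta_1\mathbf e_1+\zeta_2\mathbf e_2,$$

where $x$ minimizes $\pi'\cdot y$ over $\hat P$, $\zeta_2\ge0$ and $\zeta_2x_2=0$. Moreover $\zeta_1\le0$ if $x_1>0$, and $\zeta_1\ge0$ if $x_1<1$. Since $\gamma$ is free, $\pi'_1=\pi'_2=:\lambda$.

Suppose $\zeta_1<0$. Then $x_1=1$ and $\lambda>\pi_1\ge c$. The vector $\pi'+\zeta_2\mathbf e_2$ satisfies (P1) and differs from $\pi$ only in its first entry. By (2), $x$ is a response to $(1,\lambda)$, contrary to (3). So $\lambda\le\pi_1$, with equality if $x_1>0$.

Next, at least one of the following holds:

- (A) Some response $y$ to $(1,\pi_1)$ has $y_1>x_1$.
- (B) $x_1>0$, and $b_1$ has slope $\pi_1$ just to the left of $x_1$.

Suppose neither does. The least total bid of the other generators is a convex piecewise linear function of $y_1$. So for small $\delta>0$, $x$ is still a response to $(1,\pi_1-\delta)$, and $x_1$ still maximizes $(\pi_1-\delta)s-b_1(s)$. The optimality conditions of this response give prices that satisfy (P1) and (P2) and have first entry $\pi_1-\delta$. This contradicts the minimality of $\pi_1$.

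Now suppose $\pi_1>c$. Case (A) contradicts (3). In case (B), $\lambda=\pi_1$, so $\pi'$ satisfies (P1) and differs from $\pi$ at most in its second entry. By (2), $y=x+\delta(\mathbf e_2-\mathbf e_1)$ is a response to $(2,\lambda)$ for small $\delta>0$. But $u_2=(\lambda-c)x_2<(\lambda-c)y_2$, again contrary to (3). Hence $\lambda\le\pi_1\le c$.

Finally, write $x$ in the form (4). If $\sigma>0$, all registers produce, so their prices are at least $H$. Lowering $\sigma$ is feasible, so $\lambda\ge\pi\cdot\bar{\mathbf e}\ge H$, which is false. Thus $\sigma=0$ and $x_2\ge L-2>0$. It follows that $c\le\pi_2=\lambda\le c$. ∎

Call a triple $(b,x,\pi)$ that satisfies (P1) and (P2) *regular* if

$$x\in X^*,\qquad\pi_2=\pi_3=\pi\cdot\bar{\mathbf e}=c,\qquad\rho_3=0\text{ on }[L-W,L],\qquad\rho_{V_i}=0\text{ on }[0,W]\text{ for all }i.$$

**Lemma 4.** *Every NE with $\pi_2=c$ is regular.*

*Proof.* Since $u_2=0$, every response to $(2,\beta)$ with $\beta>c$ has $y_2=0$. Letting $\beta\downarrow c$ gives, by compactness, a response $y$ to $(2,c)$ with $y_2=0$. By (2), $y$ minimizes $\pi\cdot y$ over $P$, and $\rho_m(y_m)=0$ for $m\ne2$. The parameters of $y$ satisfy $\tau\ge\sigma\ge L-2$, so $y_3\le2$ and $y_{V_i}\ge W$ for all $i$.

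Lowering $\sigma$ at $y$ is feasible, so $\pi\cdot\bar{\mathbf e}\le\pi_2=c$. Also $\pi_{V_i}\ge0$, because the positive quantity $y_{V_i}$ maximizes $\pi_{V_i}s-b_{V_i}(s)$. Hence $\pi_{V_0}\le(r+1)c<H$. It follows that $x_{V_0}=0$, that is, $x\in X^*$.

Now $x_3=L$ gives $\pi_3\ge c$. Raising $\tau$ at $x$ is feasible, so $\pi_3\le\pi\cdot\bar{\mathbf e}$, and both equal $c$. Finally, for $m\ne2$ the nonnegative convex function $\rho_m$ vanishes at $x_m$ and $y_m$, and hence between them. ∎

The next lemma holds for all convex bids.

**Lemma 5.** *Let $(b,x,\pi)$ be regular. Put $v_i=\pi_{V_i}-c$, and let $f(p)$ be the largest maximizer of $(c+p)s-b_f(s)$ over $s\in[0,1]$.*

*(a) The constraints hold, $f(p)=0$ for $p<0$, and $\pi_4\le c+\nu$. A tester $j$ with margin $\mu$ has $u_j\le\mu$.*

*(b) The test of $j$ holds if and only if*

$$(\beta-c)y_j\le\mu\quad\text{for every }\beta>c\text{ and every response }y\text{ to }(j,\beta).\tag{5}$$

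*Proof.* The entries of $\Delta$ sum to zero and $\pi_3=\pi\cdot\bar{\mathbf e}=c$. So every route satisfies

$$\pi\cdot\Delta=\sum_n(\pi_n-c)\xi_n+\ell(v).\tag{6}$$

A small step from $x$ along any route is feasible, so (6) is nonnegative. The first three rows of the route table give $\ell(v)\ge0$, $\pi_f\ge c$ and $\pi_4\le c+\nu$. Since $b_f(s)\ge\pi_fs$, we get $f(p)=0$ for $p<0$. The backups give $\pi_j\le c+\mu/2$ for a lower tester and $\pi_j\le c+\mu$ for an upper tester. This proves (a).

For (b), we first show that only the routes of $j$ matter. Given $y\in P$, let $y'=x+\sum t_k\Delta^k$, where the sum is over the routes of $j$ at their levels in $y$. Then $y'\in P$ and $y'_j=y_j$. A small step from $x$ in the direction $y-y'$ is feasible, so $\pi\cdot y'\le\pi\cdot y$.

For a curve generator, $0\le y'_f\le y_f$ and $\rho_f$ is nondecreasing. For every other $m\ne j$, regularity gives $\rho_m(y'_m)=0$. By (2), $\Phi(y')\le\Phi(y)$. The values $y_j$ of responses are therefore found by optimizing over the routes of $j$ alone.

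Let $t_0$ be the level of the backup and $t_f$ that of the term $f$. Up to a constant, $\Phi$ equals

$$(\beta-c)y_j+\sum_k\ell^k(v)t_k+\sum_f\big(b_f(t_f)-ct_f\big).$$

Write $T_p=\sum_f[(c+p-d_f)t_f-b_f(t_f)]$. Its largest maximizer over levels in $[0,1]$ is $t_f=f(p-d_f)$.

*Upper test.* Put $\beta=c+\mu-p$, where $p<\mu$. Then $y_j=1-t_0+\sum_f t_f$, and the objective is $pt_0-T_p$ up to a constant. For $p<0$, the only minimizer has $y_j=0$. For $0\le p<\mu$, the largest value of $y_j$ at a minimizer is $1+F(p)$. So (5) says that $(\mu-p)(1+F(p))\le\mu$ on $[0,\mu)$. This is $\mathrm{Up}(\mu,F)$, which is automatic for $p\ge\mu$.

*Lower test.* Put $\beta=c+\mu+p$, where $p>-\mu$. Then $y_j=2-t_0-\sum_f t_f\ge0$, and the objective is $-(p+\mu/2)t_0-T_p$ up to a constant.

Assume (5), and let $p>0$. If $F(p)\ge1$, the test holds at $p$. Otherwise the levels $t_0=1$ and $t_f=f(p-d_f)$ give a response. So $(\mu+p)(1-F(p))\le\mu$, which is the test at $p$.

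Conversely, assume the test and take a minimizer with $y_j>0$. By convexity it is also a minimizer without the constraint $y_j\ge0$. If $p\le-\mu/2$, then (5) follows from $y_j\le2$. Otherwise $t_0=1$ and $y_j\le1$, which settles the case $p\le0$. If $p>0$, then $t_f\ge f(p'-d_f)$ for every $p'\in(0,p)$, so

$$y_j\le1-F(p')\le\frac{\mu}{\mu+p'}.$$

Letting $p'\uparrow p$ gives (5). ∎

**Theorem 1.** *The market $\mathcal M(\mathcal S)$ is computable from $\mathcal S$, has linear costs and satisfies Assumption 1. With piecewise linear bids and the lexicographic price rule:*

*(a) Every NE is efficient and yields a step solution of $\mathcal S$. If its bids have at most $K$ segments, each curve takes at most $K+1$ values.*

*(b) If $\mathcal S$ has a step solution, then $\mathcal M(\mathcal S)$ has an NE.*

*Proof.* (a) By Lemmas 3 and 4, an NE is regular and hence efficient. Take $v$ and the curves from Lemma 5. Generator 4 produces, so $\nu\ge\pi_4-c\ge1$. Condition (3) and $u_j\le\mu$ give (5), so all tests hold. Each curve is nondecreasing, right-continuous and eventually $1$. Its values are $0$, $1$ or breakpoints of $b_f$.

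(b) Scale the solution to $\nu=1$, and put $v_0=-\sum_{i\ge1}v_i\ge-c$. Set

$$\pi_1=\pi_2=\pi_3=\pi_f=c,\qquad\pi_4=c+1,\qquad\pi_{V_i}=c+v_i.$$

Set $\pi_j=c+\mu/2$ for lower testers and $\pi_j=c+\mu$ for upper testers. Let each curve generator submit any bid with

$$b_f(s)=cs+\int_0^s\min\{p:f(p)\ge t\}\,dt\qquad(0\le s\le1).$$

This bid induces the curve $f$ in Lemma 5, and it can be taken piecewise linear. Every other generator bids linearly with slope $\pi_n$.

By (6) and the constraints, $\pi\cdot\Delta\ge0$ for every route. The other three directions in (4) are orthogonal to $\pi$. So $(b,x^*,\pi)$ satisfies (P1) and (P2), and it is regular. All producers bid linearly, so every choice of multipliers gives the same payoffs.

Each tester earns exactly $\mu$ and has no profitable deviation, by Lemmas 2 and 5. Every other generator has $u_n=0$ and $\pi_n\le a_n$. It also has a response to $(n,\pi_n)$ in which it is idle:

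- for generators 2 and 3, the point with $\sigma=\tau=L$;
- for generator 4, its route at level 1;
- for the rest, $x^*$.

By monotonicity it is idle in every response to a higher price. So (3) holds. ∎

As in [1], the equilibrium in (b) involves a tie between dispatches. A fixed rule selects $x^*$: minimize the output of $V_0$, and then that of generator 1.

**Example 1 (No fixed number of segments suffices).** Given $K$, let $\delta=(11(K+1))^{-2}$. Take one variable $\nu$, one curve $f$, and the tests $\mathrm{Lo}(\nu,f(p))$ and $\mathrm{Up}(\nu,f(p-\delta\nu))$. The market has nine generators. With $\nu=1$, the tests read

$$(1+p)f(p)\ge p,\qquad(1-p-\delta)f(p)\le p+\delta\qquad(p\ge0).$$

The function $f(p)=\min\{1,\delta(\lfloor p/\delta\rfloor+1)\}$ satisfies both, so an efficient NE exists.

On the other hand, every solution has $p-\delta\le f(p)\le p+9\delta$ on $[0,\sqrt\delta]$. It therefore takes distinct values at the $K+2$ multiples of $11\delta$ in that interval. By Theorem 1(a), the $K$-segment game has no NE. For $K=2$, this shows that the simplified format of [1] can remove every equilibrium of a market.

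## V. Existence of NE: No Decidable Characterization

A *Diophantine system* $E$ is a finite set of equations of the forms $z_i=m$, $z_i+z_j=z_k$ and $z_iz_j=z_k$. Its constants $m$ and unknowns $z_1,\dots,z_s$ are integers that are at least 2.

We use the Davis–Putnam–Robinson–Matiyasevich theorem [14]. It states that for every recursively enumerable set $A\subseteq\mathbb N$ there is an integer polynomial $U$ such that $n\in A$ exactly when $U(n,w)=0$ for some vector $w$ of nonnegative integers.

Shift all arguments by 2, and write the resulting polynomial as $U_+-U_-$ with nonnegative coefficients. Evaluate both sides of $2U_++2=2U_-+2$ one operation at a time. This gives Diophantine systems $E_n$, differing only in the equation $z_1=n+2$, such that $E_n$ is solvable exactly when $n\in A$.

### A. Arithmetic with Bid Curves

The test system $\mathcal S(E)$ has real variables $\omega,z_1,\dots,z_s,\mu_1,\mu_2,\mu_3$, with $\nu=\mu_3$. The variable $\omega$ plays the role of the number 1. Put $B=\omega+2\sum_iz_i$ and $\mu_0=4B$. Besides the standard constraints, impose $z_i\ge2\omega$ and the linear equations of $E$, written as $z_i=m\omega$ and $z_i+z_j=z_k$.

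The first tests force $\omega$ to be positive, the margins to be large and a curve $\alpha$ to be small:

$$\mathrm{Lo}\big(\mu_i,\ q_i(p)\big),\qquad\mathrm{Up}\big(\mu_i+3\mu_{i-1}+2\omega,\ q_i(p-\omega)\big)\qquad(i=1,2,3),\tag{7}$$

$$\mathrm{Up}\big(\mu_3,\ \alpha(p-\omega)\big).\tag{8}$$

Write $F\preceq p$ for the test $\mathrm{Up}(\mu_2,F)$. Write $F\approx p$ for this test together with $\mathrm{Lo}(\mu_2,F+\alpha)$. Introduce a curve $\phi$, and a curve $\kappa_\ell$ for each form $\ell$ used as a subscript below, with

$$\phi(p)\approx p,\qquad\kappa_\ell(p)+\phi(p-\ell)\approx p.\tag{9}$$

Take the triple of forms $(z,w,y)=(z_i,z_j,z_k)$ for each equation $z_iz_j=z_k$, and the triple $(z_i,2\omega,2z_i)$ for each $i$. For every triple, introduce new curves $g,h$ with

$$g(p)+h(p)\approx p,\qquad h(p)+g(p-w)+\kappa_\omega(p)\approx p,\tag{10}$$

$$g(p)+\kappa_{y-z}(p-z)\preceq p,\qquad h(p)+\kappa_{z+\omega}(p-(y-z))\preceq p.\tag{11}$$

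For $w\ge2$, let $G_w(p)$ be the length of the part of $\bigcup_{k\ge0}[kw,kw+1]$ that lies below $p$. With $p^+=\max(p,0)$, this staircase satisfies

$$G_w(p)=G_w(p-w)+\min(p^+,1).\tag{12}$$

When $\omega=1$, the tests (10) will make $\mu_2g$ close to $G_w$. The tests (11) will make it climb from $z$ to $z+1$ on $[y,y+1]$. The staircase does this only if $z$ is an integer and $y=zw$.

**Lemma 6.** *If $E$ is solvable, then $\mathcal S(E)$ has a step solution.*

*Proof.* Take $\omega=1$, a solution $(z_i)$ of $E$, and $\mu_i=2\mu_{i-1}^2$. All constraints hold. Let $J\ge3\mu_3$ be a large integer.

The tests (7) ask that, for $p\ge0$,

$$q_i(p)\ge\frac p{\mu_i+p},\qquad(\mu_i+3\mu_{i-1}+1-p)\,q_i(p)\le p+1.$$

The function $p/(\mu_i+p)$ satisfies the second inequality with slack

$$\frac{2p^2-3\mu_{i-1}p+2\mu_{i-1}^2}{\mu_i+p}>0,$$

and that inequality is automatic outside a compact interval. So $q_i(p)=(\lfloor Jp/(\mu_i+p)\rfloor+1)/J$ works for large $J$. For (8), take $\alpha=3/J$ on $[0,\mu_3)$ and $\alpha=1$ beyond.

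For the other curves, start from the nondecreasing continuous functions

$$\tilde\phi(p)=p^+,\qquad\tilde\kappa_\ell(p)=\min(p^+,\ell),\qquad\tilde g(p)=G_w(p),\qquad\tilde h(p)=p^+-G_w(p).$$

With these, every sum in (9) and (10) equals $p$ for $p\ge0$, by (12).

The sums in (11) are at most $p$. Indeed, $\tilde g$ is 1-Lipschitz and $\tilde g(y)=z$. So it is at most $p$ on $[0,z]$, at most $z$ on $[z,y]$, and at most $z+p-y$ beyond. The same argument applies to $\tilde h$, since $\tilde h(y+1)=y-z$.

For each such $\tilde f$, put $f(p)=\lfloor J\tilde f(p)/\mu_2\rfloor/J$ for $p<\mu_2$, and $f(p)=1$ otherwise. On $[0,\mu_2)$ every sum satisfies $F(p)\le p/\mu_2$, which gives the upper tests. The sums in (9) and (10) have at most three terms, so there $F(p)+\alpha(p)\ge p/\mu_2$. For $p\ge\mu_2$, each has an undelayed term equal to 1. This gives the lower tests. ∎

**Lemma 7.** *If $\mathcal S(E)$ has a step solution whose curves take at most $K+1$ values, then $E$ has a solution with all unknowns at most $K$.*

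*Proof.* Suppose $\omega=0$. Since $\mu_3>0$, the tests (7) give $q_3(0)=0$ and $q_3(p)>0$ for all $p>0$. This is impossible for a right-continuous function with finitely many values. So we may scale to $\omega=1$, and then $B\ge5$.

Apply the lower test in (7) at $p=\mu_{i-1}$ and the upper test at $p+1$. This gives $(\mu_i+2p+1)p\le(p+1)(\mu_i+p)$, that is, $\mu_i\ge\mu_{i-1}^2$. Hence $\mu_2\ge256B^4$ and $\mu_3\ge\mu_2^2$. By (8), for $0\le p\le B$,

$$\alpha(p)\le\frac{B+1}{\mu_2^2-B-1}\le\frac{B^2}{\mu_2^2}.$$

Write $\hat f=\mu_2f$ and $\varepsilon=2B^2/\mu_2$. On $[0,B]$, the test $F\preceq p$ gives

$$\hat F(p)\le p+\frac{p^2}{\mu_2-p}\le p+\varepsilon,$$

and $F\approx p$ gives in addition

$$\hat F(p)\ge p-\frac{p^2}{\mu_2}-\mu_2\alpha(p)\ge p-\varepsilon.$$

By (9), for all $p\le B$,

$$|\hat\phi(p)-p^+|\le\varepsilon,\qquad|\hat\kappa_\ell(p)-\min(p^+,\ell)|\le2\varepsilon.$$

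Fix a triple. It has $w\ge2$ and $0\le z\le y\le B-1$. Subtracting the two relations in (10) gives

$$|\hat g(p)-\hat g(p-w)-\min(p,1)|\le4\varepsilon\qquad(0\le p\le B).$$

Both $\hat g$ and $G_w$ vanish on the negative axis. Iterating this bound and (12) at most $B$ times gives $|\hat g-G_w|\le4B\varepsilon$ on $[0,B]$.

The first test in (11), at $p=y$, gives $\hat g(y)\le z+3\varepsilon$. The second, at $p=y+1$, gives $\hat h(y+1)\le y-z+3\varepsilon$, and so $\hat g(y+1)\ge z+1-4\varepsilon$ by (10). With $\eta=5B\varepsilon<1/(25B)$, we obtain

$$G_w(y)\le z+\eta,\qquad G_w(y+1)\ge z+1-\eta.\tag{13}$$

Thus $[y,y+1]$ meets $\bigcup_k[kw,kw+1]$ in length at least $1-2\eta$. The gaps in this union have length at least 1, so the overlap comes from a single interval $[kw,kw+1]$, and $|y-kw|\le2\eta$. It follows that $G_w(y)\ge k$ and $G_w(y+1)\le k+1$. With (13), the integer $k$ satisfies

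$$|z-k|\le\eta,\qquad|y-kw|\le2\eta.\tag{14}$$

By (14) for the triples $(z_i,2\omega,2z_i)$, each $z_i$ is within $\eta$ of an integer $n_i$, and $2\le n_i\le B$. These integers satisfy the linear equations of $E$ up to $3\eta<1$, hence exactly. For an equation $z_iz_j=z_k$, (14) gives $|z_k-n_iz_j|\le2\eta$. So $|n_k-n_in_j|\le(B+3)\eta<1$, and $(n_i)$ solves $E$.

Finally, the values $\hat\phi(0),\hat\phi(1),\dots,\hat\phi(\lfloor B\rfloor)$ are distinct. Hence $n_i\le\lfloor B\rfloor\le K$. ∎

### B. Undecidability

**Theorem 2.** *There is a constant $I_0$ with the following property. Consider markets with at most $I_0$ nodes and linear costs that satisfy Assumption 1. Let bids be piecewise linear with any finite number of segments, and let prices follow the lexicographic rule.*

*(a) No algorithm decides whether an NE exists, and none decides whether an efficient NE exists.*

*(b) No computable function of the market data bounds the least $K$ for which a $K$-segment NE exists, over the markets that have an NE.*

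*Proof.* Let $A$ be the halting set, and consider the markets $\mathcal M(\mathcal S(E_n))$. The numbers of generators and routes do not depend on $n$. So $P$ is an affine image of a polytope of fixed dimension given by a fixed number of inequalities. It has a bounded number of vertices, and hence of facets. Lemma 1 then bounds the number of nodes.

By Theorem 1 and Lemmas 6 and 7, an NE exists exactly when $n\in A$, and every NE is efficient. This proves (a). A bound as in (b) would, by Lemma 7, let us decide $n\in A$ by trying finitely many values of the unknowns. ∎

The problem is no harder than halting. For fixed $K$, Lemma 2 expresses the existence of a $K$-segment NE as a first-order sentence over the reals, and such sentences are decidable [15]. Trying $K=1,2,\dots$ therefore finds an equilibrium whenever there is one.

## VI. Extensions on the Price Rule and the Bid Format

For efficient equilibria, the lexicographic rule can be dropped.

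**Theorem 3.** *Fix any rule for selecting among LMP vectors. Consider the markets and bids of Theorem 2, but allow one generator to have a quadratic cost. No algorithm decides whether an efficient NE exists.*

*Proof.* In $\mathcal M(\mathcal S)$, give generator 1 the cost $cx_1+x_1^2$. Then $x^*$ is the only efficient dispatch. The profile of Theorem 1(b) is still an NE under every rule, since generator 1 earns zero in it and its cost has only risen.

Conversely, let $(b,x^*,\pi)$ be an NE. It suffices to prove $\pi_2=c$, since Lemmas 4 and 5 use neither the price rule nor the incentives of generator 1.

Let $\pi_2-\delta$ be the slope of $b_2$ just to the left of $L$, where $\delta\ge0$. The route of generator 4 also lowers the output of generator 2. So every $y\in P$ has

$$\rho_2(y_2)\ge\delta(L-y_2)\ge\delta(1-y_4).$$

By (2), $x^*$ is a response to $(4,\pi_4+\delta)$. Hence $\delta=0$ by (3).

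Suppose $\pi_2>c$. Choose $\beta\in(c,\pi_2)$ and $s\in(0,\beta-c)$. Let generator 1 bid slope $\beta$ up to $s$, and a slope $\beta'>\max(\beta,\pi_1)$ beyond. Among dispatches with $y_1=0$, the point $x^*$ is still optimal. Shifting a little output from generator 2 to generator 1 strictly improves on it, so $\tilde x_1>0$.

If $\tilde x_1>s$, then $\tilde x$ would be a response to $(1,\beta')$, contrary to monotonicity. So $0<\tilde x_1\le s$, and generator 1 earns at least $(\beta-c-s)\tilde x_1>0$. This contradiction shows that $\pi_2\le c$. Equality holds because generator 2 produces. ∎

The piecewise linear format, in contrast, is essential to the reduction.

**Proposition 1.** *If bids are convex nondecreasing polynomials of degree at most two, then $\mathcal M(\mathcal S(E))$ has an efficient NE for every $E$.*

*Proof.* Put $\mu_3=1$ and set all other variables to zero. Take $q_3(p)=\min(p^+,1)$. Let $\alpha$ be the indicator of $[1,\infty)$, and let every other curve be the indicator of $[0,\infty)$. The three tests on $q_3$ and $\alpha$ alone have margin 1 and hold by inspection. All other tests have margin 0, and their sums are at least 1 for $p\ge0$, so they hold too.

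The proof of Theorem 1(b) applies to this solution. In it, generator $q_3$ may bid $cs+s^2/2$, and all other bids may be taken linear. ∎

On these markets, then, the quadratic format always has an equilibrium, while existence under the piecewise linear format is undecidable.

## VII. Conclusion

When bids may have any finite number of segments, the sufficient conditions of Tang and Jain cannot be extended to a decidable characterization. No computable bound on the number of segments preserves the existence of equilibria either.

The results concern exact pure equilibria. Our networks are dense and artificial, and, as in the equilibria of [1], idle generators may bid below cost. We do not know whether undecidability persists on radial networks, or when arbitrary convex bids are allowed.

## References

[1] W. Tang and R. Jain, "A Nash equilibrium need not exist in the locational marginal pricing mechanism," arXiv:1310.4282, 2013.

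[2] P. Klemperer and M. Meyer, "Supply function equilibria in oligopoly under uncertainty," *Econometrica*, vol. 57, 1989.

[3] A. Cherukuri and J. Cortés, "Iterative bidding in electricity markets: rationality and robustness," arXiv:1702.06505, 2017.

[4] N. Dahlin and R. Jain, "Two-stage electricity markets with renewable energy integration: market mechanisms and equilibrium analysis," arXiv:1909.00508, 2019.

[5] W. Lin and E. Bitar, "A structural characterization of market power in electric power networks," arXiv:1709.09302, 2017.

[6] C. Berry, B. Hobbs, W. Meroney, R. O'Neill, and W. Stewart, "Understanding how market power can arise in network competition: a game theoretic approach," *Utilities Policy*, vol. 8, 1999.

[7] X. Hu and D. Ralph, "Using EPECs to model bilevel games in restructured electricity markets with locational prices," *Operations Research*, vol. 55, 2007.

[8] R. Baldick, "Electricity market equilibrium models: the effect of parametrization," *IEEE Transactions on Power Systems*, vol. 17, 2002.

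[9] N.-H. von der Fehr and D. Harbord, "Spot market competition in the UK electricity industry," *The Economic Journal*, vol. 103, 1993.

[10] P. Holmberg, D. Newbery, and D. Ralph, "Supply function equilibria: step functions and continuous representations," *Journal of Economic Theory*, vol. 148, 2013.

[11] M. Carvalho, G. Dragotto, F. Feijoo, A. Lodi, and S. Sankaranarayanan, "When Nash meets Stackelberg," arXiv:1910.06452, 2019.

[12] K. Prasad, "Computability and randomness of Nash equilibrium in infinite games," *Journal of Mathematical Economics*, vol. 20, 1991.

[13] M. Ummels and D. Wojtczak, "The complexity of Nash equilibria in stochastic multiplayer games," *Logical Methods in Computer Science*, vol. 7, 2011.

[14] Y. Matiyasevich, *Hilbert's Tenth Problem*. MIT Press, 1993.

[15] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.
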